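\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\title{Finding Small Dense Bipartite-like Subgraphs in Output-Sensitive Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a typical vertex of a subgraph with volume $k$ and bipartiteness ratio $\theta$, the local algorithm of Li and Peng finds a subgraph of ratio $O(\sqrt{\theta/\epsilon})$ in time $\tO(\epsilon^2\theta^{-2}k^{1+\epsilon})$. We show that the overhead $k^\epsilon$ can be made \emph{additive}. Our algorithm \texttt{OutDB} has the same approximation guarantee and runs in time $\tO(\epsilon^2\theta^{-2}(\vol(S)+k^\epsilon))$, where $S$ is its output. The same holds for conductance, where the evolving set method takes time of order $\vol(S)\cdot k^\epsilon$. When no starting vertex is given, we find such a subgraph with an additional $\tO(\epsilon^2\theta^{-2}\vol(G)/k^{1/2-\epsilon})$ time, and we show that $\Omega(\vol(G)/\sqrt k)$ queries are necessary.
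\end{abstract}

\section{Introduction}
This paper concerns the time needed to find a subgraph of small \emph{bipartiteness ratio}, or \emph{B-ratio}. For a pair of disjoint vertex sets $L,R$ with union $U$ in an undirected graph $G=(V,E)$, this ratio is
$$\beta(L,R)=\frac{2e(L)+2e(R)+e(U,\bar U)}{\vol(U)}.$$
Here $e(L)$ counts the edges inside $L$, $e(U,\bar U)$ counts those leaving $U$, and $\vol(U)$ is the total degree of $U$. Trevisan~\cite{Tre} introduced the ratio in his work on Max Cut. It is small when almost all edges at $U$ join $L$ to $R$, which makes it a model for communities in Web graphs~\cite{Pen,LP}.

Suppose that $\vol(U)\le k$ and $\beta(L,R)\le\theta$. Li and Peng~\cite{LP} gave a local algorithm \texttt{LocDB} that, from half of the starting vertices in $U$, finds a pair of volume $O(k^{1+\epsilon})$ and B-ratio $O(\sqrt{\theta/\epsilon})$ in time $O(\epsilon^2\theta^{-2}k^{1+\epsilon}\ln^3k)$. The factor $k^\epsilon$ occurs twice here, for different reasons. In the volume it reflects the difficulty of the small-set expansion problem~\cite{RS}. In the time it arises because the underlying walk remains in $U$ with probability only about $k^{-\epsilon}$. Most of the work may therefore go into vertices that are never output, even when $U$ is the only community in the graph.

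We ask whether this second loss is necessary. Can B-ratio $O(\sqrt{\theta/\epsilon})$ be reached with work proportional to the pair that is actually found?

\subsection{Our Results}
The answer is yes, up to an additive term. Throughout, $O(\cdot)$ hides absolute constants and $\tO(\cdot)$ hides a fixed power of $\ln(k/\theta)$.

\begin{theorem}\label{thm:main}
For $0<\theta\le\epsilon<1/2$ there is a randomized local algorithm \texttt{OutDB}$(G,v,k,\theta,\epsilon)$ with the following properties.
\begin{enumerate}
\item Whenever it returns a pair $(X,Y)$, we have $\vol(X\cup Y)=O(k^{1+\epsilon})$ and $\beta(X,Y)=O(\sqrt{\theta/\epsilon})$, and the time used is
$$\tO\big(\epsilon^2\theta^{-2}(\vol(X\cup Y)+k^\epsilon)\big).$$
Otherwise it stops after time $\tO(\epsilon^2\theta^{-2}k^{1+\epsilon})$.
\item Every $U=(L,R)$ with $\vol(U)\le k$ and $\beta(L,R)\le\theta$ has a subset $U'$ with $\vol(U')\ge\vol(U)/2$ such that, for each $v\in U'$, a pair is returned with probability at least $0.99$.
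\end{enumerate}
\end{theorem}

Nothing is assumed about the inner connectivity of $U$ or about the rest of $G$. Once the output has volume $k^\epsilon$, the ratio of work to volume is $\tO(\epsilon^2\theta^{-2})$. We do not know whether the additive term can be removed. The theorem also holds for conductance (Corollary~\ref{cor:cond}).

Tuning the truncation threshold of a diffusion does not give such a result. Let $Z_\xi$ be the set of vertices $u$ that the lazy walk from $v$ occupies, at some time, with probability at least $\xi d(u)$, where $d(u)$ is the degree.

\begin{proposition}\label{prop:example}
Fix an integer $\Delta\ge64$, and let $\theta=1/(\Delta+1)$ and $\gamma=\theta/(20\ln(1/\theta))$. For infinitely many $k$, some graph has a pair $U$ of volume $k$ and B-ratio $\theta$ such that:
\begin{enumerate}
\item every pair of volume at most $k^2$ and B-ratio below $1/3$ has volume at most $2k$;
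\item for every $v\in U$, if $Z_\xi$ together with its neighbors contains a pair of B-ratio below $1/3$, then $\xi<k^{-1-2\gamma}$ and $\vol(Z_\xi)\ge k^{1+\gamma}$.
\end{enumerate}
\end{proposition}

For a small constant $\theta$, \texttt{OutDB} succeeds on these graphs in time $\tO(k)$.

Li and Peng also gave a polynomial time algorithm, \texttt{SwpDB}, that needs no starting vertex. Its guarantee can be achieved in sublinear time.

\begin{theorem}\label{thm:global}
Suppose that $\vol(G)$ is known and that vertices can be sampled in proportion to their degrees. Let $0<\theta\le\epsilon<1/2$, and let $G$ contain a pair of B-ratio at most $\theta$ and volume in $[k/2,k]$. With probability at least $0.9$, an algorithm \texttt{DetDB} finds a pair $(X,Y)$ of volume $O(k^{1+\epsilon})$ and B-ratio $O(\sqrt{\theta/\epsilon})$ in time
$$\tO\Big(\epsilon^2\theta^{-2}\Big(\frac{\vol(G)\ln\vol(G)}{k^{1/2-\epsilon}}+\vol(X\cup Y)\Big)\Big).$$
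Conversely, finding any pair of B-ratio below $1/40$ with probability $2/3$ takes $\Omega(\vol(G)/\sqrt k)$ queries, even in cubic graphs that contain a pair of volume $k$ and B-ratio $0$.
\end{theorem}

\subsection{Our Techniques}
Li and Peng follow a signed diffusion by means of a potential function $J(f,K)$, the largest mass of $|f|$ on a set of volume $K$. We first show that at some time, and for some $K$, \emph{every} near-maximizer of this potential has a constant fraction of its weight near the top of the spectrum (Lemmas~\ref{lem:scale} and~\ref{lem:filter}). Such a vector can be rounded to a good pair of volume $\Theta(K)$. The difficulty is that computing it directly costs $K\cdot k^{\Theta(\epsilon)}$.

We therefore compute only a sparse random sample of a near-maximizer. This takes much less time than $K$, because the diffusion can be truncated coarsely and then corrected, at the sampled vertices only, by random walks (Lemma~\ref{lem:sample}). We then make the sample denser in $O(\ln\ln k)$ rounds. Each round smooths the current sample with a polynomial filter and samples a near-maximizer for the result. A denser sample needs less smoothing, so less mass leaks away. The overhead shrinks as the sample grows, and it is constant in the last round.

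Two things could go wrong. First, losing a constant factor per round would bring back a power of $\ln k$ in the B-ratio. We avoid this with filters defined by a ballot problem, which increase from round to round. The rounds then perform an ascent on a quadratic form, with summable errors. Second, smoothing fails at vertices from which the diffusion spreads slowly. Each such vertex yields a good pair in time $k^{O(\epsilon)}$, so we look for them first. If none is found, they are rare enough to be ignored.

\subsection{Related Works}
Local algorithms for the conductance $\phi(S)=e(S,\bar S)/\vol(S)$ began with Spielman and Teng~\cite{ST}, who asked for time proportional to the output. Their algorithm and those of Andersen, Chung and Lang~\cite{ACL} and Andersen and Peres~\cite{AP} achieve this up to logarithms and powers of $1/\phi$, but they lose at least the square root of a logarithm in the conductance. Recent PageRank algorithms~\cite{CWY,LXYZ} improve the dependence of the time on $\phi$ and keep this loss. Oveis Gharan and Trevisan~\cite{OT} and Kwok and Lau~\cite{KL} removed the loss at the price of a factor $k^\epsilon$. The resulting ratio of work to volume is $k^\epsilon\phi^{-1/2}$, up to logarithms~\cite{OT,AOPT}. Our dependence on $\phi$ is worse, so our improvement concerns the range $\phi\ge k^{-o(1)}$.

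For the B-ratio, Peng~\cite{Pen} obtained volume $O(k^2)$ before the work~\cite{LP}. Macgregor and Sun~\cite[Theorem 1]{MS} state that a PageRank algorithm achieves B-ratio $O(\sqrt\theta)$ with volume $O(k/\theta)$. Its output lies in $Z_\xi$ for some $\xi=\Omega(\theta/k)$. By Proposition~\ref{prop:example}, that statement needs a further loss, such as the logarithmic one in~\cite{ACL}.

Square-root query bounds for testing bipartiteness go back to Goldreich and Ron~\cite{GR}, whose birthday argument we adapt for our lower bound. Later work gives testers for small-set expansion~\cite{LP15}, tolerant testers for bipartiteness~\cite{Yos}, and membership oracles for graphs that split into expanders~\cite{KKW}.

Several of our tools are borrowed. The potential function comes from Lov\'asz and Simonovits~\cite{LS}. Combining a truncated iteration with random walks is the bidirectional method of Banerjee and Lofgren~\cite{BL}. Extracting a small set from a slowly spreading walk follows Arora, Barak and Steurer~\cite{ABS}. Alternating multiplication with thresholding is the truncated power method~\cite{YZ}, and iterations on randomly sparsified vectors are studied in~\cite{LW}. Our contribution is the refinement scheme that combines them without overhead.

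\section{Preliminaries}
Graphs are unweighted and have no loops or isolated vertices; parallel edges are allowed. An algorithm may ask for the degree or the $i$th neighbor of a vertex it has seen, and it outputs only vertices it has seen. Queries and arithmetic operations have unit cost.

For functions on $V$ we write $\int f=\sum_ud(u)f(u)$, $\ip fg=\int fg$, $\norm f_1=\int|f|$ and $\norm f^2=\ip ff$. Let $\delta_u$ equal $1/d(u)$ at $u$ and $0$ elsewhere. Let $Wf(u)$ be the average of $f$ over the neighbors of $u$, and put
$$P=(I-W)/2,\qquad \bar P=(I+W)/2.$$
Both operators are self-adjoint with spectrum in $[0,1]$, both contract $\norm\cdot_1$ and $\norm\cdot_\infty$, and $|Pf|\le\bar P|f|$. Let $\omega_0=u,\omega_1,\dots$ be the lazy walk, and let $\sigma_t$ be $1$ or $-1$ according as it has moved an even or odd number of times by time $t$. Then
\begin{equation}\label{eq:walk}
\bar P^tf(u)=\E f(\omega_t),\qquad P^tf(u)=\E\,\sigma_tf(\omega_t).
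\end{equation}
The vector $\chi_vM^t$ of~\cite{LP} has entries $2^td(u)P^t\delta_v(u)$. We use one result from that paper.

\begin{lemma}[{\cite[Lemma 4(2)]{LP}}]\label{lem:seed}
Let $U=(L,R)$ have B-ratio at most $\theta<1/3$, and let $t\ge1$. The vertices $v\in U$ with $\int_U|P^t\delta_v|\ge(1-3\theta)^t/400$ have total volume at least $\vol(U)/2$.
\end{lemma}

\begin{definition}[Truncated iteration]
Let $[f]_\xi$ be $f$ with all values of modulus at most $\xi$ replaced by $0$. Given $g$, put $q_0=[g]_\xi$ and $q_{i+1}=[Pq_i]_\xi$. The residuals are $r_0=g-q_0$ and $r_{i+1}=Pq_i-q_{i+1}$.
\end{definition}

\begin{fact}\label{fact:trunc}
We have $\norm{r_i}_\infty\le\xi$, $\vol(\supp\,q_i)\le\norm g_1/\xi$, and
$$P^ig=q_i+\sum_{j\le i}P^{i-j}r_j,\qquad |q_i|+\sum_{j\le i}\bar P^{i-j}|r_j|\le\bar P^i|g|.$$
\end{fact}
This follows by induction from $|q_{i+1}|+|r_{i+1}|=|Pq_i|$. The next lemma combines the truncated iteration with Trevisan's sweep~\cite{Tre}. We include the proof because we need a lower bound on the volume of the output.

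\begin{lemma}\label{lem:round}
Let $\norm g_\infty\le1$, $\norm g_1\le K$ and $A,K,t\ge1$. There is a procedure \texttt{Round}$(g,K,A,t)$ that runs in time $\tO(|\supp\,g|+t^2AK)$ and returns either nothing or a pair with volume in $[K/(16A),16AK]$ and B-ratio at most $4\sqrt{\ln(4A)/t}$. It returns a pair if $\norm{P^tg}^2\ge K/A$.
\end{lemma}
\begin{proof}
Run $t$ steps of the truncated iteration with $\xi=1/(4(t+1)A)$. For each $q_i$, examine the pairs $x_\tau=\sgn(q_i)1[q_i^2>\tau]$ for $0<\tau<1$, and return one that meets the bounds, if there is any. Here a vector $x\in\{-1,0,1\}^V$ stands for a pair with volume $\norm x_1$ and B-ratio $\sum_{uw\in E}|x(u)+x(w)|/\norm x_1$.

Suppose that $\norm{P^tg}^2\ge K/A$. By Fact~\ref{fact:trunc}, $\norm{P^tg-q_t}^2\le(t+1)\xi K=K/(4A)$, so $\norm{q_t}^2\ge K/(4A)$. Put
$$\cR(q)=\frac{\ip q{(I-P)q}}{\norm q^2}=\frac{\sum_{uw\in E}(q(u)+q(w))^2}{2\norm q^2}.$$
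We have $\norm{q_0}^2\le K$ and $\norm{q_{i+1}}^2\le\norm{Pq_i}^2\le(1-\cR(q_i))\norm{q_i}^2$. Hence some $q=q_i$ has $\cR(q)\le\ln(4A)/t$ and $\norm q^2\ge K/(4A)$. For this $q$ we have $\int_0^1\norm{x_\tau}_1d\tau=\norm q^2$ and, by Cauchy--Schwarz,
$$\int_0^1\sum_{uw\in E}|x_\tau(u)+x_\tau(w)|\,d\tau\le\sum_{uw\in E}|q(u)+q(w)|\,(|q(u)|+|q(w)|)\le2\sqrt{\cR(q)}\,\norm q^2.$$
The thresholds with $\norm{x_\tau}_1<K/(16A)$ contribute at most $\norm q^2/4$ to $\int_0^1\norm{x_\tau}_1d\tau$. Those with $\sqrt\tau\le1/(16A)$ contribute at most $\norm q_1/(16A)\le\norm q^2/4$. All other thresholds give pairs of admissible volume, and one of these pairs has B-ratio at most $4\sqrt{\cR(q)}$.
\end{proof}

\section{An Output-Sensitive Algorithm for Dense Bipartite-like Subgraphs}
We state the algorithm first. The filters $\Psi_m$, which are polynomials in $P$, are defined in Section~\ref{sec:filter}. The procedures \texttt{Top} and \texttt{Sample} are defined in Section~\ref{sec:sample}. The former computes a near-maximizer of the potential function, and the latter computes a sparse sample of one. No attempt is made to optimize constants.

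We may assume $k\ge10^8$ by increasing $k$. We may also assume $\theta\le\epsilon/10^5$, since otherwise it suffices to return $(\{v\},\emptyset)$ when $d(v)\le k$.

\begin{center}
\begin{tabular}{|p{0.96\textwidth}|}
\hline
\texttt{OutDB}$(G,v,k,\theta,\epsilon)$\\
\hline
Stop and output a pair as soon as a call of \texttt{Round} returns one.
\begin{enumerate}
\item Let $\alpha=\epsilon/100$, $T=\lceil40\ln k\rceil$, $\kappa=k^{-\alpha}/3200$ and $\rho=\kappa/(4T)$. Let $s$ be the largest multiple of $4$ with $s\le\alpha/(200\theta)$, and write $Q=P^s$. Let $m_0$ be the least power of two with $D_0:=4^{m_0}\ge1/\rho$.
\item Run $D_0^{10}$ lazy walks from $v$. For every vertex $u$ occupied by one of them at a time $sj$ with $0\le j\le T+m_0$, and every $m\in\{4,8,16,\dots,m_0/2\}$, call \texttt{Round}$(\delta_u,1,2^{81m},sm/4)$.
\item For $K=1,2,4,\dots$ up to $8k/\kappa^2$, and for $i=1,\dots,T$:
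\begin{enumerate}
\item If $K<D_0^{22}$, let $y=\texttt{Top}(Q^i,\delta_v,K,\rho/(2K))$.
\item Otherwise let $\nu=\texttt{Sample}(Q^i,D_0K\delta_v,K,D_0)$. For $m=m_0/2,m_0/4,\dots$ down to $8$, replace $\nu$ by $\texttt{Sample}(\Psi_m,\nu,K,4^m)$. Let $y=\texttt{Top}(\Psi_4,\nu,K,1/100)$.
\item Call \texttt{Round}$(y,K,8,s/2)$.
\end{enumerate}
\end{enumerate}\\
\hline
\end{tabular}
\end{center}

Note that $s=\Theta(\epsilon/\theta)$, $m_0\ge8$ and $D_0\le\rho^{-2}=O(k^{2\alpha}\ln^2k)$.

\subsection{A Potential Function}
For $K\ge0$ let
$$\cS_K=\{z:\norm z_\infty\le1,\ \norm z_1\le K\},\qquad J(f,K)=\max_{z\in\cS_K}\ip zf.$$
This is the potential function of~\cite{LP}. It is subadditive in $f$, and it is concave and non-decreasing in $K$. For every $\tau\ge0$,
\begin{equation}\label{eq:J}
J(f,K)\le\norm f_1,\qquad J(f,K)\le\sqrt K\norm f,\qquad J(f,K)\le\tau K+\int(|f|-\tau)_+.
\end{equation}

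Write $f_i=Q^i\delta_v$, and call $v$ \emph{good} if $J(f_T,k/\kappa)\ge\kappa$. Let $U$ be as in Theorem~\ref{thm:main}. Since $(1-3\theta)^{sT}\ge e^{-4\theta sT}\ge k^{-\alpha}$, Lemma~\ref{lem:seed} gives a set $U'\subseteq U$ of at least half the volume with
\begin{equation}\label{eq:seed}
J(f_T,k)\ge8\kappa\qquad\text{for all }v\in U'.
\end{equation}
In particular, all vertices of $U'$ are good.

\begin{lemma}\label{lem:scale}
If $v$ is good, there are $i\in\{1,\dots,T\}$ and a power of two $K\in[1,8k/\kappa^2]$ such that every $z\in\cS_K$ with $\ip z{f_i}\ge J(f_i,K)-\rho$ satisfies $\norm{Qz}^2>4K/9$.
\end{lemma}
\begin{proof}
Write $J_i(K)=J(f_i,K)$. We claim that
\begin{equation}\label{eq:conv}
J_i(K)\le\tfrac23J_{i-1}(K/2)+\tfrac13J_{i-1}(2K)+\rho
\end{equation}
fails for some $i$ and $K$ in the stated range. Suppose not. Inequality~\eqref{eq:conv} also holds for $K\le1/2$, because $J(f,K)=K\norm f_\infty$ when $K\le1$. Induction on $i$ then gives, for all $K=2^j$ with $j\in\mathbb Z$,
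$$J_i(K)\le\frac{\kappa^2K}{8k}+\sqrt K\Big(\frac{2\sqrt2}3\Big)^i+i\rho.$$
The cases $i=0$ and $K>8k/\kappa^2$ follow from~\eqref{eq:J}. Take $i=T$ and $k/\kappa\le K<2k/\kappa$. As $(2\sqrt2/3)^T\le k^{-2}$ and $\kappa\ge k^{-1/2}$, each term is at most $\kappa/4$. This contradicts the goodness of $v$.

Fix $i,K$ for which~\eqref{eq:conv} fails, and let $z\in\cS_K$ have $\norm{Qz}^2\le4K/9$. Write $g=|Qz|$ as $\frac23g_1+\frac13g_2$, where $g_1=(3g-1)_+/2$ and $g_2=\min\{3g,1\}$ take values in $[0,1]$. Since $g_1\le\frac98g^2$, we have $a:=\norm{g_1}_1\le K/2$. Also $\norm{g_2}_1\le3K-2a$. Thus
$$\ip z{f_i}\le\ip g{|f_{i-1}|}\le\tfrac23J_{i-1}(a)+\tfrac13J_{i-1}(3K-2a).$$
By concavity, the right side is non-decreasing in $a\in[0,K]$. Replacing $a$ by $K/2$ shows that $\ip z{f_i}<J_i(K)-\rho$.
\end{proof}

\subsection{A Monotone Family of Filters}\label{sec:filter}
Toss a coin with heads probability $q$. Let $\psi_m(q)$ be the probability that tails are never in a strict majority during the first $m$ tosses, and put $\Psi_m=\psi_m(Q)$. For a polynomial $p$, let $\norm p$ be the sum of the absolute values of its coefficients.

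\begin{lemma}\label{lem:filter}
The polynomial $\psi_m$ has degree at most $m$, and $\norm{\psi_m}\le3^m$. For $m\ge m'\ge1$,
$$0\preceq\Psi_m\preceq\Psi_{m'}\preceq Q,\qquad \tfrac13(4Q^2-I)\preceq\Psi_m\preceq2^mQ^{m/2}.$$
\end{lemma}
\begin{proof}
An admissible sequence with $a$ heads contributes $q^a(1-q)^{m-a}$, whose coefficient norm is $2^{m-a}$. Summing over all sequences gives $\norm{\psi_m}\le3^m$. Admissible sequences have $a\ge m/2$, so $\psi_m(q)\le2^mq^{m/2}$ on $[0,1]$. The events decrease with $m$, and $\psi_1(q)=q$. For $q\ge1/2$, the gambler's ruin formula gives $\psi_m(q)\ge(2q-1)/q\ge(4q^2-1)/3$. For $q<1/2$ the last expression is negative.
\end{proof}

\subsection{Sampling a Maximizer of the Potential Function}\label{sec:sample}
In this subsection $p=\sum_{i\le t}c_iP^i$ is a polynomial in $P$, and $\nu$ is a function given by a list of its nonzero values. Put
$$h=p\nu,\qquad\mu=\sum_i|c_i|\bar P^i|\nu|,\qquad\Lambda=\norm\mu_1=\norm p\,\norm\nu_1.$$
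Then $|h|\le\mu$. We can draw a vertex $u$ with probability $d(u)\mu(u)/\Lambda$ by choosing $i$ in proportion to $|c_i|$, choosing a start in proportion to $d|\nu|$, and taking $i$ lazy steps. The running times below omit the time to read $\nu$.

\begin{lemma}\label{lem:eval}
Let $\lambda>0$. In time $\tO(t^2(1+\Lambda/\lambda))$ one can list a function $\tilde h$ with $\norm{h-\tilde h}_\infty\le\lambda$. Afterwards, for any given $u$, one can draw in time $\tO(t^2)$ an unbiased estimate of $h(u)$ with variance at most $\lambda\min\{\lambda,\mu(u)\}$. The same holds with $\mu$ in place of $h$.
\end{lemma}
\begin{proof}
Run the truncated iteration on $\nu$ with $\xi=\lambda/((t+1)\norm p)$. Store the residuals, and put $\tilde h=\sum_ic_iq_i$. For a lazy walk from $u$, let
$$Z=\sum_ic_i\sum_{j\le i}\sigma_{i-j}\,r_j(\omega_{i-j}).$$
By~\eqref{eq:walk} and Fact~\ref{fact:trunc}, $\E Z=h(u)-\tilde h(u)$, $|Z|\le\lambda$ and $\E|Z|\le\mu(u)$. The estimate is $\tilde h(u)+Z$. For $\mu$, use $\bar P$, $|c_i|$ and $|\nu|$, and omit the signs.
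\end{proof}

The procedure \texttt{Top}$(p,\nu,K,\lambda)$ computes $\tilde h$ and, by sorting, a maximizer $y\in\cS_K$ of $\ip y{\tilde h}$ supported in $\supp\,\tilde h$. It satisfies
\begin{equation}\label{eq:top}
\ip yh\ge J(h,K)-2\lambda K.
\end{equation}
This takes more time than $K$ when $\Lambda\gg K$. The next procedure takes less.

\begin{center}
\begin{tabular}{|p{0.96\textwidth}|}
\hline
\texttt{Sample}$(p,\nu,K,D)$\\
\hline
Input: an integer $D\ge2$ with $\Lambda\le DK$ and $K\ge D^{22}$. If $\Lambda=0$, return $0$.
\begin{enumerate}
\item Let $\eta=1/D$ and $N=\lceil K/D^{11}\rceil$. Draw $u_1,\dots,u_N$ independently from $d\mu/\Lambda$.
\item Apply Lemma~\ref{lem:eval} with $\lambda=D^2$. Let $\hat h_\ell$ and $\hat\mu_\ell$ be averages of $D^{10}$ fresh estimates of $h(u_\ell)$ and $\mu(u_\ell)$. Put $\tilde\mu_\ell=\max\{\hat\mu_\ell,|\hat h_\ell|,\eta\}$ and $w_\ell=\Lambda/(N\tilde\mu_\ell)$.
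\item For $1\le j\le D^2$, put $\tau_j=j\eta$, $\zeta_{\ell j}=\sgn(\hat h_\ell)1[|\hat h_\ell|>\tau_j]$, and
$$\nu_j=\sum_\ell w_\ell\zeta_{\ell j}\delta_{u_\ell},\qquad b_j=\sum_\ell w_\ell|\zeta_{\ell j}|.$$
\item If $b_1\le K$, return $\nu_1$. Otherwise find $j$ with $b_j>K\ge b_{j+1}$ and $a\in[0,1]$ with $ab_j+(1-a)b_{j+1}=K$, and return $a\nu_j+(1-a)\nu_{j+1}$.
\end{enumerate}\\
\hline
\end{tabular}
\end{center}
The index $j$ in step 4 exists because $b_{D^2}\le\Lambda/D\le K$.

\begin{lemma}[Sampling Lemma]\label{lem:sample}
\texttt{Sample} runs in time $\tO(t^2K/D)$. Its output $\nu'$ satisfies $\norm{\nu'}_1\le K$, and $\E|\nu'|\le D\mu$ pointwise.

Moreover, let $\Psi$ be a polynomial in $P$ with $0\preceq\Psi\preceq I$ and coefficient norm at most $D$. Let $\cB\subseteq V$ satisfy $\int_\cB\mu\le K/D^4$, and suppose that $\ip{\delta_u}{\Psi\delta_u}\le D^{-20}$ for all $u\notin\cB$. Then with probability at least $1-3/D$ there is $z\in\cS_K$ with
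$$\ip zh\ge J(h,K)-7K/D,\qquad J(\Psi(\nu'-z),K)\le4K/D.$$
\end{lemma}
The procedure does not need to know $\Psi$, $\cB$ or $z$.

\begin{proof}
The time is $\tO(t^2(\Lambda/D^2+ND^{10}))=\tO(t^2K/D)$, and $\norm{\nu'}_1\le K$ by construction. We have $w_\ell\le D\Lambda/N\le D^2K/N$ and $\E\delta_{u_\ell}=\mu/\Lambda$. Hence
\begin{equation}\label{eq:dom}
\E|\nu'|\le\E\sum_\ell w_\ell\delta_{u_\ell}\le D\mu.
\end{equation}

\emph{The means.} Let $z_j=\E\nu_j$. Condition on $u_\ell=u$, drop the index $\ell$, and put $\pi=\mu(u)/\tilde\mu$. Then
$$z_j(u)=\E_u[\pi\zeta_j],\qquad\E b_j=\int\E_u[\pi|\zeta_j|]\ge\norm{z_j}_1.$$
The errors $e_h=|\hat h-h(u)|$ and $e_\mu=|\hat\mu-\mu(u)|$ have expectation at most $\eta^3$. We always have $\pi\le\mu(u)/\eta$ and $\pi\le1+e_\mu/\eta$, so $\norm{z_j}_\infty\le1+\eta^2$. If $|h(u)|>\tau_j$, then $\mu(u)\ge\eta$ and $\tilde\mu\le\mu(u)+e_h+e_\mu$, so $\pi\ge1-(e_h+e_\mu)/\eta$. Finally,
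$$\zeta_jh(u)-\tau_j|\zeta_j|\ge(|\hat h|-\tau_j)_+-e_h\ge(|h(u)|-\tau_j)_+-2e_h.$$
Multiplying by $\pi$ and taking expectations gives
$$\E_u\big[\pi(\zeta_jh(u)-\tau_j|\zeta_j|)\big]\ge(|h(u)|-\tau_j)_+-4\eta^2\mu(u).$$
We integrate and use~\eqref{eq:J} to obtain
\begin{equation}\label{eq:lagr}
\ip{z_j}h\ge J(h,K)+\tau_j(\E b_j-K)-4\eta K.
\end{equation}

\emph{The deviations.} Each of the following holds with probability at least $1-1/D$.
\begin{enumerate}
\item[(i)] For all $j$, $|b_j-\E b_j|\le\eta^2K$. Indeed, $N\ge D^{11}$ gives $\mathrm{Var}(b_j)\le D^4K^2/N\le K^2/D^7$, and there are $D^2$ indices.
\item[(ii)] For all $j$, the function $g_j=(\nu_j-z_j)1_{V\setminus\cB}$ has $\ip{g_j}{\Psi g_j}\le\eta^2K$. Indeed, $g_j$ is a sum of $N$ independent centered terms, so $\E\ip{g_j}{\Psi g_j}\le N(D^2K/N)^2D^{-20}\le K/D^5$.
\item[(iii)] We have $\sum_{\ell:u_\ell\in\cB}w_\ell\le\eta^2K$. Indeed, by~\eqref{eq:dom} the expectation of this sum is at most $\eta^3K$. That expectation also bounds $\norm{z_j1_\cB}_1$.
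\end{enumerate}
Assume all three. Using the second bound of~\eqref{eq:J} for the part outside $\cB$ and the first for the part on $\cB$, we get
\begin{equation}\label{eq:dev}
J(\Psi(\nu_j-z_j),K)\le\sqrt{K\ip{g_j}{\Psi g_j}}+D\norm{(\nu_j-z_j)1_\cB}_1\le3\eta K.
\end{equation}
Since $\tau_j\le D$, (i) and~\eqref{eq:lagr} give $\ip{z_j}h\ge J(h,K)+\tau_j(b_j-K)-5\eta K$.

Form $z'$ from the $z_j$ in the same way as $\nu'$ is formed from the $\nu_j$. The corresponding combination of the terms $\tau_j(b_j-K)$ equals $\eta(b_1-K)$ or $(1-a)\eta(b_{j+1}-K)$, so it is at least $-\eta K$. Thus $\ip{z'}h\ge J(h,K)-6\eta K$. By (i), $z=z'/(1+\eta^2)$ lies in $\cS_K$. The difference $z'-z=\eta^2z$ changes $\ip{z'}h$ by at most $\eta^2\Lambda\le\eta K$, and it adds at most $\eta^2K$ to the bound~\eqref{eq:dev}.
\end{proof}

We can now analyze \texttt{OutDB}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
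By Lemma~\ref{lem:round}, every returned pair has B-ratio $O(1/\sqrt s)=O(\sqrt{\theta/\epsilon})$. Its volume is at most $16D_0^{21}=O(k)$ in step 2, and at most $128K=O(k^{1+2\alpha})$ in step 3.
\begin{itemize}
\item (Correctness.) By~\eqref{eq:seed}, it suffices to show that the algorithm succeeds with probability $0.99$ from every good vertex $v$. Let $\cB$ be the set of vertices $u$ such that $\ip{\delta_u}{\Psi_m\delta_u}>4^{-40m}$ for some $m\in\{4,8,\dots,m_0/2\}$. For such $u$ and $m$, Lemma~\ref{lem:filter} gives $\norm{P^{sm/4}\delta_u}^2\ge2^{-81m}$. So step 2 returns a pair if it examines any vertex of $\cB$. If $\Pr[\omega_{sj}\in\cB]\ge D_0^{-9}$ for some $j\le T+m_0$, this happens with probability at least $1-e^{-D_0}$. We may therefore assume that
\begin{equation}\label{eq:rare}
\int_\cB\bar P^{sj}\delta_v<D_0^{-9}\qquad(0\le j\le T+m_0).
\end{equation}

Consider the iteration $(K,i)$ given by Lemma~\ref{lem:scale}. It is enough to prove $\norm{P^{s/2}y}^2=\ip y{Qy}\ge K/8$. In case (a), \eqref{eq:top} and Lemma~\ref{lem:scale} give $\ip y{Qy}\ge\norm{Qy}^2>4K/9$.

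In case (b), we apply Lemma~\ref{lem:sample} to each call of \texttt{Sample}, taking $\Psi=\Psi_{m/2}$ when $D=4^m$. By Lemma~\ref{lem:filter} and the definition of $\cB$, only the hypothesis $\int_\cB\mu\le K/D^4$ needs checking. The first call has $\mu=D_0K\bar P^{si}\delta_v$. Applying $\E|\nu'|\le D\mu$ repeatedly shows that, in every call, $\E\mu$ is bounded by a nonnegative combination of the functions in~\eqref{eq:rare}. Its total coefficient is at most
$$D_0^2K\cdot16^{m_0/2+m_0/4+\cdots}\le D_0^4K.$$
Hence $\E\int_\cB\mu\le K/D_0^5$, and the hypothesis fails with probability at most $1/D$. So the conclusion of Lemma~\ref{lem:sample} holds in all calls, except with probability $\sum_{m\ge8}4/4^m<0.01$. Assume that it does.

Before the filter $\Psi_m$ is applied to $\nu$, the preceding call provides $z\in\cS_K$ with
\begin{equation}\label{eq:inv}
J(\Psi_m(\nu-z),K)\le4K/16^m.
\end{equation}
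The first such $z$ has $\ip z{f_i}\ge J(f_i,K)-7/D_0^2\ge J(f_i,K)-\rho$. By Lemmas~\ref{lem:scale} and~\ref{lem:filter},
$$\ip z{\Psi_{m_0/2}z}\ge\tfrac13\big(4\norm{Qz}^2-\norm z^2\big)\ge7K/27.$$

Now suppose that~\eqref{eq:inv} holds and that $z'\in\cS_K$ satisfies $\ip{z'}{\Psi_m\nu}\ge J(\Psi_m\nu,K)-cK$. Then $\ip{z'}{\Psi_mz}\ge\ip z{\Psi_mz}-(c+8/16^m)K$. Since $\Psi_{m/2}\succeq\Psi_m\succeq0$,
$$\ip{z'}{\Psi_{m/2}z'}\ge\ip{z'}{\Psi_mz'}\ge2\ip{z'}{\Psi_mz}-\ip z{\Psi_mz}\ge\ip z{\Psi_mz}-2(c+8/16^m)K.$$
We use this with $c=7/4^m$ for each $m\ge8$, and finally with $m=4$, $z'=y$ and $c=1/50$. The losses add up to less than $K/20$. Therefore $\ip y{Qy}\ge\ip y{\Psi_2y}\ge7K/27-K/20>K/8$.

\item (Running time.) Step 2 and all iterations with $K<D_0^{22}$ take time $\tO(s^2D_0^{31})=\tO(s^2k^\epsilon)$. In any other iteration, the first call of \texttt{Sample} takes time $\tO(s^2T^2K/D_0)$, and the call with filter $\Psi_m$ takes time $\tO(s^2m^2K/4^m)$. The calls of \texttt{Top} and \texttt{Round} take time $\tO(s^2K)$, and every $\nu$ has at most $K$ nonzero values. As $K$ doubles, the time spent up to and including a given $K$ is $\tO(s^2(K+k^\epsilon))$. A pair returned for that $K$ has volume at least $K/128$, and $K=O(k^{1+\epsilon})$ always.\qedhere
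\end{itemize}
\end{proof}

\begin{corollary}\label{cor:cond}
Theorem~\ref{thm:main} remains true with sets in place of pairs and conductance in place of B-ratio.
\end{corollary}
\begin{proof}
Run \texttt{OutDB} with target volume $2k$ from $(v,0)$ in the bipartite double cover of $G$, whose vertex set is $V\times\{0,1\}$. A set $U$ lifts to the pair $(U\times\{0\},U\times\{1\})$, which has B-ratio $\phi(U)$. By symmetry, $(v,0)$ is good exactly when $(v,1)$ is. Return the projection $S$ of the output $X\cup Y$. Then $\vol(X\cup Y)/2\le\vol(S)\le\vol(X\cup Y)$. Each edge leaving $S$ lifts to an edge leaving $X\cup Y$, so $\phi(S)\le2\beta(X,Y)$.
\end{proof}

\section{A Sublinear Time Algorithm without a Starting Vertex}
It remains to find a good vertex quickly. For unsigned walks one can count collisions. With signs, collisions in small sets that are far from bipartite add noise to that count. We test the potential function instead.

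\begin{lemma}\label{lem:test}
There is a test that runs in time $\tO(s^2k^{1/2+4\alpha})$, accepts with probability at least $2/3$ if $J(f_T,k)\ge8\kappa$, and rejects with probability at least $2/3$ if $v$ is not good.
\end{lemma}
\begin{proof}
Put $f=f_T$, $\mu=\bar P^{sT}\delta_v$ and $a=\kappa/k$. Apply Lemma~\ref{lem:eval} with $\lambda=k^{-1/2}$. The average $\hat f(u)$ of $\lceil2\sqrt k/\kappa^2\rceil$ estimates has variance at most $a\kappa\mu(u)/2$. Let $\zeta(u)=\sgn(\hat f(u))1[|\hat f(u)|>2a]$. One trial runs a walk from $v$ and reports $\sigma_{sT}\zeta(\omega_{sT})$. By~\eqref{eq:walk}, its mean is $F=\int f\,\E\zeta$. Chebyshev's inequality gives three pointwise bounds.
\begin{itemize}
\item If $|f|>4a$, then $\zeta\ne\sgn f$ requires an error of at least $|f|/2$. So $f\,\E\zeta\ge|f|-\kappa\mu$.
\item If $|f|\le4a$, then $f\zeta<0$ requires an error of at least $2a$. So $f\,\E\zeta\ge-\kappa\mu$.
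\item If $|f|\le a$, then $\zeta\ne0$ requires an error of at least $a$. So $f\,\E\zeta\le\kappa\mu$.
\end{itemize}
Since $\norm\mu_1=1$ and $\vol\{|f|>a\}\le k/\kappa$, we obtain
$$J(f,k)-5\kappa\le\int_{|f|>4a}|f|-\kappa\le F\le\int_{|f|>a}|f|+\kappa\le J(f,k/\kappa)+\kappa.$$
Thus $F\ge3\kappa$ in the first case and $F<2\kappa$ in the second. These are distinguished by $O(\kappa^{-2})$ trials.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:global}]
\texttt{DetDB} samples $n=\lceil20\vol(G)/k\rceil$ vertices. It tests each of them by Lemma~\ref{lem:test}, reducing the error probability to $1/(100n)$ by repetition. It then runs \texttt{OutDB} from the first accepted vertex. With probability at least $1-e^{-5}$ the sample meets $U'$, and with probability at least $0.99$ no test errs. In that case some vertex is accepted, by~\eqref{eq:seed}, and every accepted vertex is good. The guarantees now follow from the proof of Theorem~\ref{thm:main}. In the trivial case $\theta>\epsilon/10^5$, return any sampled vertex of degree at most $k$.
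\end{proof}

\section{Lower Bounds}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:global}]
Let $k=3n$, where $n$ is large and even. The graph is a disjoint union of $B=\vol(G)/k$ blocks with $n$ vertices each. An \emph{ordinary} block is the union of three uniformly random perfect matchings. A \emph{bipartite} block is the union of three random perfect matchings across a random bisection.

By Friedman's theorem~\cite{Fri}, an ordinary block has least adjacency eigenvalue at least $-2.85$ with probability $1-o(1)$. In that event every pair $x$ in the block has B-ratio at least $\ip x{(I+W)x}/(2\norm x^2)\ge1/40$. Let $G_0$ consist of independent ordinary blocks conditioned on this event.

At the cost of a factor $4$, we may assume that the algorithm queries all edges at its output. Let $r=\lfloor\sqrt n/100\rfloor$, and suppose that it makes at most $Br/20$ queries. Charge each query to the block containing its answer, and ignore queries whose answers are already known. On $G_0$, some block $j$ receives more than $r$ queries with probability at most $1/20$.

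In both unconditioned models, the first $r$ queries to a block all return unseen vertices, except with probability at most $r^2/(n/2-r)<0.001$. By symmetry, an unseen answer is uniform among the unseen vertices of the block. Hence we can replace block $j$ by a bipartite block and couple the two runs. With probability at least $0.9$, all edges seen in block $j$ then form a forest. The part of the output in that block, if any, has B-ratio at least $1/3$, and its other parts have B-ratio at least $1/40$. So the algorithm fails, and more than $Br/20=\Omega(\vol(G)/\sqrt k)$ queries are needed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
In this proof constants may depend on $\Delta$. Let $H$ be a large $\Delta$-regular bipartite graph with second adjacency eigenvalue at most $2\sqrt{\Delta-1}\le\Delta/4$, which exists by~\cite{MSS}. Let $U$ be its vertex set and $k=(\Delta+1)|U|$. Join each vertex of $U$ to the root of its own complete $\Delta$-ary tree. The depth of a vertex is its distance from $U$, and the leaves have depth $\lceil3\log_\Delta k\rceil$. Finally, join all leaves into one clique. Then $U$ has volume $k$ and B-ratio $\theta$, and the leaves have degree at least $k^3$.

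Each tree vertex has one parent edge, so a set $S$ without leaves satisfies
$$e(S,\bar S)\ge(1-2\theta)\vol(S\setminus U)+e(S\cap U,U\setminus S).$$
This proves part 1. Together with the eigenvalue bound, it also gives $\phi(S)\ge1/3$ whenever $|S\cap U|\le|U|/3$.

Let $\xi=k^{-1-2\gamma}$. The walk is uniformly distributed within each layer of each tree, so $Z_\xi$ contains no leaf and no neighbor of a leaf. Let $g_t$ be the density of the walk killed at the leaves. Then $\bar P^t\delta_v\le g_t+k^{-3}$. Away from the leaves, the function $w=\Delta^{-\mathrm{depth}/2}$ satisfies $\bar Pw\le(1-\theta/4)w$. So $g_t$ has mass $O(e^{-\theta t/4})$ at depths $0$ and $1$. Only $O(\sqrt k)$ vertices can be reached by time $t_0=\ln k/(2\ln(1/\theta))$. The number of vertices of $Z_\xi$ at depths $0$ and $1$ is therefore
$$O\Big(\sqrt k+\xi^{-1}\sum_{t>t_0}e^{-\theta t/4}\Big)=O(k^{1-\gamma/2}).$$
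Thus $Z_\xi$ and its neighbors include only $o(|U|)$ vertices of $U$, and they contain no pair of B-ratio below $1/3$.

On the other hand, let $r=\lceil(1+\gamma)\log_\Delta k\rceil$. With constant probability, the walk enters the tree at $v$ and reaches depth $r$ within $10r$ steps. At some time it therefore has density $\Omega(k^{-1-\gamma}/r)\ge\xi$ on this whole layer, whose volume is at least $k^{1+\gamma}$. Part 2 follows, since $Z_\xi$ grows as $\xi$ decreases.
\end{proof}

\end{document}
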